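# Spectral-Risk Safe Reinforcement Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies in risk-constrained reinforcement learning (RCRL) keep a running total for each of the $N$ constrained costs. We ask how much of this memory is needed if the risks may grow by a factor $K$. For spectral risk measures whose spectra are bounded by $L$, and for $K$ above a polylogarithmic threshold, we show that $\tilde O(1+N/K^2)$ bits suffice. The compressed policy has exactly the state-action marginals of the original one, so it loses no reward. We also show that $\Omega(N/K^3)$ bits are necessary for this guarantee when $2\le K\le L/8$. For policies with no memory, we determine the worst-case factor up to constants. It is $\Theta\big((N/\varepsilon)\log(1+\varepsilon L/N)\big)$ if the reward given up for safety may grow by a factor $1+\varepsilon$. None of the bounds depends on the number of states, the horizon, or the scale of the costs.

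## 1 Introduction

Safe RL with expected costs rests on a theorem of Derman and Strauch [7]: every policy has a Markov counterpart with the same state-action marginals. Any number of expectation constraints can therefore be met without memory. This fails for conditional value at risk (CVaR) and other spectral risk measures, because the tail of a return depends on correlations across time.

The standard remedy is to add the accumulated costs to the state. Kim et al. [12] use this augmentation to develop a method for RCRL with $N$ spectral risk constraints. Their analysis concerns policies that read all $N$ totals, while their experiments run the networks on the original state. This raises the question of what is lost when the totals are compressed or removed. A grid on the totals takes at least $N$ bits. At the other extreme, the Derman–Strauch policy increases each risk by at most a factor $L$, where $L=1/(1-\alpha)$ for $\mathrm{CVaR}_\alpha$. That is no better than the guarantee obtained by ignoring risk.

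In this paper, we bound the trade-off between memory and safety from both sides. The main construction runs a small randomized memory along the trajectories of a given policy and then imitates the annotated process by a Markov chain. The memory stores a few sampled coordinates of the conditional mean of the imitator's own past cost. An energy argument shows that this controls the tails of all $N$ costs. With $\Phi:=(N/\varepsilon)\ln(1+\varepsilon L/N)$, and with $\tilde O$ hiding logarithms of $N$ and $L$, the contributions are these:

- Every policy can be compressed to $b$ bits with unchanged marginals and risk factor $\tilde O(1+\sqrt{N/b})$, once $b$ is polylogarithmic (Theorem 4.1).
- A factor $\Omega(\min\{L,(N/b)^{1/3}\})$ is unavoidable, even if the marginals may grow by a factor $2^b$ (Theorem 5.3).
- Without memory, and with reward tolerance $\varepsilon$, the worst-case factor lies between $\Phi/16$ and $5\Phi$ (Theorems 6.1 and 6.2).

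For example, let $L=N^2$ and fix $\varepsilon$. Memoryless policies lose a factor $\Theta(N\log N)$. With $O(\log^2N)$ bits, the factor is $\tilde O(\sqrt N)$ and no reward is lost.

## 2 Related Work

Earlier work on memory under static risk is of two kinds. The first shows that accumulated costs are a sufficient statistic, for CVaR [3], for spectral risk measures [1, 2], and for spectral constraints [12, 16]. Closest to our constructions, Bastani et al. [1] and Lazzati and Metelli [15] average a history-dependent policy given the state and the accumulated return, and then discretize the return. This gives additive guarantees and uses one counter per return. The second kind shows that something is lost otherwise. There are examples with a constant gap between Markov and history-dependent policies [15, 18], and several CVaR constraints make planning NP-hard [14]. We know of no published bound on the loss as a function of $N$ and the memory size.

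Several of our tools come from other areas. Speeding up a diffusive chain with extra state is known as lifting [6, 8], and Theorem 5.3 uses a product of the cycle in [8]. Letting a quadratic potential choose which long-range dependence to restore is inspired by the cut-matching game [10]. Holding sampled heavy coordinates recalls streaming algorithms [5, 9], although their analysis does not apply when the stream reacts to the sketch. We also use dyadic chaining in the style of Rademacher and Menshov, the iteration in Khas'minskii's lemma [11], and the multiplicative structure of exponential utility [13].

## 3 Backgrounds

### 3.1 Constrained Markov Decision Processes

We consider a finite constrained Markov decision process (CMDP) $\langle S,A,P,\rho,\gamma,R,\{C_i\}_{i=1}^N\rangle$ with $\gamma\in(0,1)$ and $C_i\ge0$. Write
$$G_{i,t}:=\sum_{t'<t}\gamma^{t'}C_i(s_{t'},a_{t'},s_{t'+1}),\qquad G_i:=G_{i,\infty}.$$
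Policies may be randomized and history-dependent. For a policy $\pi$, let $G_i^\pi$ be the cost return, $J(\pi)$ the expected discounted reward, and $\mu^\pi_t(s,a):=\mathbb P^\pi(s_t=s,a_t=a)$. Let $J_{\max}:=\max_\pi J(\pi)$.

An undiscounted problem with horizon $T$ fits this model for every $\gamma$. One puts $t$ in the state and multiplies the stage-$t$ reward and costs by $\gamma^{T-t}$. We use this in both lower bounds.

### 3.2 Spectral Risk Measures

A spectrum is a nondecreasing function $\sigma\ge0$ on $[0,1]$ with integral one, and $\mathcal R_\sigma(X):=\int_0^1F_X^{-1}(u)\sigma(u)\,du$. Throughout, all spectra are at most $L$, where $L\ge2$. The distortion $h(p):=\int_{1-p}^1\sigma(u)\,du$ is concave. For bounded $X\ge0$,
$$\mathcal R_\sigma(X)=\int_0^\infty h(\mathbb P(X>x))\,dx,\qquad \mathbb E X\le\mathcal R_\sigma(X)\le L\,\mathbb EX. \tag{1}$$
By CVaR we mean the case $h(p)=\min\{1,Lp\}$. We also use the formula of Rockafellar and Uryasev [17]:
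$$\mathcal T_p(X):=\int_{1-p}^1F_X^{-1}(u)\,du=\min_{\beta\ge0}\{p\beta+\mathbb E(X-\beta)_+\}. \tag{2}$$

### 3.3 Policies with Bounded Memory

The augmented state of [12] is equivalent to $(t,s_t,\{G_{i,t}\}_{i=1}^N)$. We keep the clock $t$ and replace the totals by a memory $m_t$ with at most $2^b$ values. A *$b$-bit policy* starts from a fixed $m_0$. It draws $a_t$ from a distribution depending on $(t,s_t,m_t)$, and draws $m_{t+1}$ from one depending on $(t,s_t,m_t,a_t,s_{t+1})$. Randomness that is reused across steps must be stored in the memory. A *Markov policy* is a $0$-bit policy.

## 4 Proposed Method

The RCRL problem is
$$\max_\pi J(\pi)\quad\text{s.t.}\quad\mathcal R_{\sigma_i}(G_i^\pi)\le d_i\quad\forall i\in\{1,\dots,N\}. \tag{3}$$
We start from an arbitrary policy $\pi^*$, called the *teacher*, such as an optimal solution of (3). A star denotes its probabilities, expectations, and returns. Set
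$$k:=\lceil\log_2L\rceil+2,\qquad r:=\lceil\log_2(3Nk)\rceil .$$

**Theorem 4.1 (Compression).** *There is an absolute constant $C$ with the following property. For every CMDP, every teacher, and every $b\ge3r^2$, there is a $b$-bit policy $\pi$ such that $\mu_t^\pi=\mu_t^{\pi^*}$ for all $t$ and*
$$\mathcal R_{\sigma_i}(G_i^\pi)\le Ck^2r\left(1+\sqrt{rN/b}\right)\mathcal R_{\sigma_i}(G_i^*)\qquad\forall i.$$

For an optimal teacher, $\pi$ earns the optimal reward of (3). It also meets exactly any number of further expectation constraints that the teacher meets.

The construction first reduces the risks to bounded sums. For each pair $j=(i,l)$ with $0\le l\le k-3$, let $p_j$ be the length of $\{u:\sigma_i(u)>2^l\}$. Let $\beta_j$ attain the minimum in (2) for $\mathcal T_{p_j}(G_i^*)$. Define the *labels*
$$x_{t,j}:=\big(\min\{G_{i,t+1},\beta_j\}-\min\{G_{i,t},\beta_j\}\big)/\beta_j, \tag{4}$$
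with $x_{t,j}:=0$ if $\beta_j=0$. There are $n=N(k-2)$ indices $j$, and $\sum_tx_{t,j}\le1$ on every trajectory of the teacher. The compressed policy will generate labels with the same one-step laws. Our task is to keep their sums small.

## 5 Bounded Memory: Imitation with Sampled Counts

In this section, we define the compressed policy, bound the tails of its label sums, and give a lower bound on memory.

### 5.1 Markov Imitation

Let $z_0,z_1,\dots$ be a process in which each $z_\tau$ has finitely many values, called *cells*. Its *imitation* is the Markov chain with the same initial law and with kernels $\mathbb P^*(z_{\tau+1}\mid z_\tau)$. Each pair $(z_\tau,z_{\tau+1})$ has the same law in the two processes.

Suppose that the cell $z_\tau$ shows whether a "$j$-event" occurs at step $\tau$, and let $y_{\tau,j}(z_\tau)\in\{0,1\}$ be the indicator. The *imputed count* $u_{\tau,j}(z)$ is the expected number of $j$-events up to step $\tau$ under the imitation, given $z_\tau=z$. The Markov property gives
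$$u_{0,j}=0,\qquad u_{\tau+1,j}(z')=y_{\tau+1,j}(z')+\mathbb E^*\big[u_{\tau,j}(z_\tau)\mid z_{\tau+1}=z'\big]. \tag{5}$$
The function $u_\tau$ depends only on the law of the process up to step $\tau$. It can therefore be used to define step $\tau+1$ without circularity. We omit $\tau$ when it is clear.

### 5.2 Memory Update Rule

Fix the parameters
$$q:=\Big\lfloor\frac b{3r^2}\Big\rfloor,\quad\theta:=\Big\lceil\sqrt{kr2^r/q}\Big\rceil,\quad p:=\min\Big\{1,\frac{q\theta}{2^r}\Big\},\quad\Delta:=\Big\lceil\frac{32(r+2)}p\Big\rceil .$$
The memory consists of a counter $c\in\{0,\dots,2^r\}$ and a stack of lists, initially $0$ and empty. For $c\ge1$, let $c^+$ be $c$ plus the largest power of two dividing $c$. Algorithm 1 runs this memory alongside the teacher, whose actions ignore it. Each numbered operation is one step $\tau$, even when it changes nothing.

> **Algorithm 1: Annotation of time step $t$**
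>
> The cell starts as $(s_t,c,\text{stack})$.
>
> 1. Append $a_t$.
> 2. Append $s_{t+1}$.
> 3. Append the labels $x_t$.
>
> For each index $j$ in turn, perform operations 4–6:
>
> 4. **Toss.** Append a flag $f$ that equals $1$ with probability $x_{t,j}\mathbf 1[c<2^r]$, using a fresh coin, and set $c\leftarrow c+f$. If $f=1$, a *$j$-event* occurs.
> 5. **Pop.** If $f=1$, delete every list whose number $c'$ satisfies $c'^+=c$. The resulting cell is *checkpoint $c$*.
> 6. **Push.** If $f=1$, let $H:=\{j':u_{j'}\ge\theta\}$, evaluated at checkpoint $c$. Using an independent seed $\omega_c$, choose a uniform subset of $H$ of size $\min\{q,|H|\}$. Store the pairs $(j',\lfloor u_{j'}\rfloor)$ for this subset as *list number $c$*. In either case, discard the flag.
>
> Then:
>
> 7. Keep only $(s_{t+1},c,\text{stack})$.

The policy $\pi$ is the imitation of this process. The kernel of operation 1 is its action rule. The kernel of operation 2 is $P$, because the memory depends only on the past and on independent randomness. The remaining kernels form its memory update.

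The lists present at counter value $c$ are those with $c'\le c<c'^+$. Their numbers are the nonzero binary prefixes of $c$, so there are at most $r$ of them and the numbers need not be stored. The memory takes at most $r+1+qr(2r+1)\le b$ bits.

### 5.3 Tail Analysis

Fix an index $j$ and a horizon $T$. The *height* of a $j$-event is the value of $u_j$ just after the toss. Let $M(v)$ be the expected number of $j$-events of height greater than $v$ in the first $T$ time steps. It is the same for the teacher and for $\pi$.

**Lemma 5.1.** *For all $v\ge\theta$, we have $M(v+\Delta)\le M(v)/2$.*

The proof is in Appendix A.1. Along a trajectory of the teacher, the imputed count may fall from a large value in many small steps, and small steps remove little convex energy. A stored pair holds the count up until its list is deleted. This turns a gradual fall into a jump, which removes energy quadratic in its size. A sample of the large coordinates is therefore enough.

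**Lemma 5.2.** *Let $X_j:=\sum_tx_{t,j}$ and $\bar x:=6k(\theta+k\Delta)+3k+10$. Then*
$$\mathbb E^\pi(X_j-\bar x)_+\le2^{2-k}\,\mathbb E^\pi X_j.$$

Appendix A.2 proves this lemma, and Appendix A.3 derives Theorem 4.1 from it.

### 5.4 Lower Bound

The polynomial dependence on $N/b$ cannot be removed.

**Theorem 5.3.** *Let $K\ge2$ be an integer and let $L\ge4K$. For every $N$ and $\gamma$, there are a CMDP and a teacher with the following property. If a $b$-bit policy satisfies $\mu_t^\pi\le\Gamma\mu_t^{\pi^*}$ for all $t$, and*
$$b+\log_2\Gamma\le\frac{N}{1024K^3},$$
*then $\mathrm{CVaR}(G_i^\pi)\ge K\,\mathrm{CVaR}(G_i^*)>0$ for some $i$.*

The proof is in Appendix A.4. In that CMDP the state contains the time, so the bounds on the marginals are ordinary expectation constraints. The theorem thus applies to (3) with additional expectation constraints, even if those may also be violated by the factor $K$.

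## 6 No Memory: Imitation with Tilted Weights

We now turn to $b=0$. Let $\varepsilon\in(0,1]$, and recall that $\Phi=(N/\varepsilon)\ln(1+\varepsilon L/N)$.

### 6.1 Tilted Policy

Put $\lambda:=\ln(1+\varepsilon)/N$ and $\psi_i(x):=\mathcal R_{\sigma_i}(\min\{G_i^*,x\})/\mathcal R_{\sigma_i}(G_i^*)$, with $\psi_i:=0$ if the denominator vanishes. We average the teacher's actions, giving slightly more weight to costly histories:
$$\pi_t(a\mid s):=\frac{\mathbb E^*[w_t\mathbf 1(s_t=s,a_t=a)]}{\mathbb E^*[w_t\mathbf 1(s_t=s)]},\qquad w_t:=\exp\Big(\lambda\sum_i\psi_i(G_{i,t})\Big)\in[1,1+\varepsilon]. \tag{6}$$
If $\lambda L\le1$, we use $w_t=1$ instead.

**Theorem 6.1.** *This Markov policy satisfies $\mu_t^\pi\le(1+\varepsilon)\mu_t^{\pi^*}$ for all $t$, and*
$$J_{\max}-J(\pi)\le(1+\varepsilon)\big(J_{\max}-J(\pi^*)\big),\qquad\mathcal R_{\sigma_i}(G_i^\pi)\le5\Phi\,\mathcal R_{\sigma_i}(G_i^*)\quad\forall i.$$

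The proof is in Appendix A.5.

### 6.2 Matching Lower Bound

The next result needs no condition on the marginals. It also covers mixtures, which draw a Markov policy at random before the episode.

**Theorem 6.2.** *For all $N$, $L$, $\varepsilon$, and $\gamma$, there is a feasible instance of (3) with CVaR constraints, positive thresholds, and optimal value $J^*$ that has the following property. Every mixture $\pi$ of Markov policies with $J_{\max}-J(\pi)\le(1+\varepsilon)(J_{\max}-J^*)$ satisfies*
$$\mathrm{CVaR}(G_i^\pi)\ge(\Phi/16)\,d_i\quad\text{for some }i.$$

The proof is in Appendix A.6. The instance has $N$ corridors, each with a reward at the bottom. Random delays on many time scales prevent the clock from serving as a sense of direction. A Markov policy that reaches a bottom is then almost never able to return.

## 7 Conclusions and Limitations

We showed that $N$ accumulated costs can be replaced by $\tilde O(1+N/K^2)$ bits, at the price of a factor $K$ in risk and with no change in any expectation. We also found the price of having no memory, up to a constant, jointly in $N$, $L$, and $\varepsilon$.

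Two gaps remain. For $b$ bits, the exponent of $N/b$ lies between $1/3$ and $1/2$, and we have not determined it. In addition, Theorem 5.3 uses exponentially many states, actions, and expectation constraints, so less memory may suffice when only one reward must be preserved. Our upper bounds use the clock and the exact law of the teacher, and we make no claim about running time or sample complexity. Because of its logarithmic factors, Theorem 4.1 improves on the trivial factor $L$ only when $L$ is large.

## A Proofs

### A.1 Proof of Lemma 5.1

We work under the teacher's law. For the analysis only, extend the process after $T$ time steps by $2^r$ rounds of operations 4–6. In these rounds $f=\mathbf 1[c<2^r]$, and no toss counts as a $j$-event for any $j$. Then add a final step to a constant cell. The counter now always reaches $2^r$, and $M$ is unchanged. The final value of $u_j$ is the expected number of $j$-events, which is at most $1\le\theta$.

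**Invariants.** Induction on (5) gives two facts about every cell of positive probability.

- **(I1)** $\sum_ju_j\le c$. Hence $|H|\le2^r/\theta$, and each member of $H$ is chosen with probability at least $p$.
- **(I2)** If the stack contains a pair $(j,y)$, then $u_j\ge y$. Indeed, every predecessor of the cell either contains this pair or is a checkpoint with $\lfloor u_j\rfloor=y$.

**Energy.** Write $U_\tau:=u_{\tau,j}(z_\tau)$, and let $[y]$ be the projection of $y$ onto the interval from $v$ to $v+\Delta$. Define the convex function $\phi(y):=\int_0^y([y']-v)\,dy'$. Its derivative is $1$-Lipschitz, so its Bregman divergence satisfies
$$D(y,y'):=\phi(y)-\phi(y')-\phi'(y')(y-y')\ge\tfrac12([y]-[y'])^2. \tag{7}$$

At a toss, the new cell determines the old one, so $U_{\tau+1}=U_\tau+y_{\tau+1,j}$. Thus $\phi(U_\tau)$ increases only at a $j$-event of height greater than $v$, and then by at most $\Delta$. At every other step, $U_{\tau+1}=\mathbb E^*[U_\tau\mid z_{\tau+1}]$, which gives
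$$\mathbb E^*\phi(U_\tau)-\mathbb E^*\phi(U_{\tau+1})=\mathbb E^*D(U_\tau,U_{\tau+1}).$$
Since $\phi(U_\tau)=0$ at the beginning and at the end,
$$\mathbb E^*\sum_{\text{non-toss steps}}D(U_\tau,U_{\tau+1})\le\Delta\,M(v). \tag{8}$$

**Chaining.** Let $E$ be the event that some $j$-event has height greater than $v+\Delta$. The labels sum to at most one and the coins are fresh. After the first such event, the expected number of further $j$-events is therefore at most one. Hence
$$M(v+\Delta)\le2\,\mathbb P^*(E). \tag{9}$$

On $E$, let $c_0$ be the counter just after the first such event. Put $c_{a+1}:=c_a^+$ until $c_e=2^r$. Each step at least doubles the largest power of two dividing the counter, so $e\le r$. Let $g_a$ be the value of $u_j$ at checkpoint $c_a$, and let $g_{e+1}$ be its value at the final cell. Define
$$\delta_0:=v+\Delta-[g_0],\qquad\delta_{a+1}:=\big([g_a]-1-[g_{a+1}]\big)_+\quad(0\le a\le e).$$
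Since $[g_{e+1}]=v$, these numbers sum to at least $\Delta-r-1\ge\Delta/2$. There are at most $r+2$ of them, so
$$\sum_a\delta_a^2\ge\frac{\Delta^2}{4(r+2)}. \tag{10}$$

By (7), the pop at $c_0$ contributes at least $\delta_0^2/2$ to the sum in (8). Now suppose that $j$ appears in list $c_a$. This list is deleted by the pop at $c_{a+1}$, or by the final step if $a=e$. By (I2), $u_j\ge g_a-1$ just before that step, so the step contributes at least $\delta_{a+1}^2/2$. All these steps are distinct.

**Independence.** Fix $c$. Let $V_c:=\delta_{a+1}^2$ if $E$ occurs and $c=c_a$ for some $a$, and let $V_c:=0$ otherwise. We claim that $V_c$ is determined by the teacher's trajectory, the coins, and the seeds $\omega_{c'}$ with $c'<c$.

These data determine all cells up to checkpoint $c$, and hence whether $c$ belongs to the chain. For $c<2^r$, they also determine checkpoint $c^+$. To see this, note that the times of the events do not depend on the seeds. Moreover, every list with $c\le c'<c^+$ has $c'^+\le c^+$, so it is absent from that checkpoint. For $c=2^r$, the final cell is constant. This proves the claim.

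If $V_c>0$, then $u_j>v\ge\theta$ at checkpoint $c$, so $j\in H$. Since $\omega_c$ is independent of the data above, (I1) gives
$$\mathbb E^*\big[V_c\,\mathbf 1(j\text{ appears in list }c)\big]\ge p\,\mathbb E^*V_c.$$
Summing over $c$ and using (8)–(10),
$$\Delta\,M(v)\ge\frac p2\cdot\frac{\Delta^2}{4(r+2)}\cdot\frac{M(v+\Delta)}2\ge2\Delta\,M(v+\Delta).\qquad\square$$

### A.2 Proof of Lemma 5.2

We work under $\pi$ and omit $j$. By monotone convergence, it suffices to treat the first $T$ time steps. Let $X$ be the label sum and $Y$ the number of $j$-events in these steps, so that $\mathbb EY\le\mathbb EX$. Put $v_0:=\theta+k\Delta$ and $y_0:=2kv_0$.

**The number of events.** Call a $j$-event *low* if its height is at most $v_0$, and let $Y'$ count the low events. By Lemma 5.1,
$$\mathbb E(Y-Y')=M(v_0)\le2^{-k}\,\mathbb EX.$$

For $y\ge1$, consider the event that the $y$-th last low event occurs at step $\tau$. It is determined by $z_\tau,z_{\tau+1},\dots$. Given these cells, the Markov property shows that the expected number of $j$-events up to $\tau$ is $u_\tau(z_\tau)\le v_0$. Markov's inequality gives
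$$\mathbb P(Y'\ge y+2v_0)\le\tfrac12\,\mathbb P(Y'\ge y).$$
Iterating $k$ times and summing over $y\ge1$ gives $\mathbb E(Y'-y_0)_+\le2^{-k}\mathbb EY'$. Therefore
$$\mathbb E(Y-y_0)_+\le2\cdot2^{-k}\,\mathbb EX. \tag{11}$$

**Counter overflow.** Let $\xi_t:=x_{t,j}\mathbf 1[c<2^r]$, evaluated just before the toss for $j$. This is the conditional probability of a $j$-event given the whole past. Let $W_t:=\sum_{t'<t}\xi_{t'}$, and let $Y_t$ count the $j$-events before time $t$.

The mean of $X-W_T$ depends only on the laws of single cells, so we may compute it under the teacher. Given the teacher's trajectory, all labels sum to at most $n$. The final counter then satisfies $\mathbb E^*2^c\le e^n$. Since $2^r\ge2n+k$, it reaches $2^r$ with conditional probability at most $2^{-k}$. Hence
$$\mathbb E(X-W_T)\le2^{-k}\,\mathbb EX. \tag{12}$$

**From events to labels.** Since $\xi_t\le1$,
$$(W_T-\bar x)_+\le\sum_t\xi_t\mathbf 1[Y_t\ge y_0]+\sum_t\xi_t\mathbf 1[W_t>\bar x-1,\ Y_t<y_0]. \tag{13}$$
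The first sum has mean $\mathbb E(Y-y_0)_+$. For the second, put $Z_t:=2^{-Y_t}e^{W_t/4}$. Given the past before the toss at time $t$, the mean of $Z_{t+1}$ is
$$Z_t(1-\xi_t/2)e^{\xi_t/4}\le Z_te^{-\xi_t/4}\le Z_t(1-\xi_t/5).$$
Let $\nu$ be the first $t$ with $W_t\ge1$. Then $Z_\nu\le e^{1/2}$ and $\mathbb P(\nu\le T)\le\mathbb EX$. Telescoping gives
$$\mathbb E\sum_{\nu\le t<T}\xi_tZ_t\le5e^{1/2}\,\mathbb EX.$$
We have $\bar x=3(y_0+k)+10$ and $e^{3/4}>2$. Every nonzero term of the second sum in (13) therefore has $t\ge\nu$ and $Z_t\ge2^ke^{9/4}$. Since $5e^{1/2}<e^{9/4}$, this sum has mean at most $2^{-k}\mathbb EX$. Adding (11) and (12) proves the lemma. $\square$

### A.3 Proof of Theorem 4.1

The memory bound was checked in Section 5.2. The imitation preserves the law of $(s_t,a_t,s_{t+1},x_t)$ for every $t$, and hence the marginals.

Fix $j=(i,l)$. By (4), $\beta_jx_{t,j}\le\gamma^tC_i(s_t,a_t,s_{t+1})$ almost surely under the teacher, and thus under $\pi$. It follows that $G_i^\pi=\beta_jX_j+\Xi$, where $\Xi\ge0$ and $\mathbb E\,\Xi=\mathbb E(G_i^*-\beta_j)_+$. We also have $\beta_j\mathbb EX_j\le\mathbb EG_i^*$. Using the threshold $\beta_j\bar x$ in (2) and applying Lemma 5.2,
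$$\mathcal T_{p_j}(G_i^\pi)\le p_j\beta_j\bar x+\beta_j\mathbb E(X_j-\bar x)_++\mathbb E\,\Xi\le\bar x\,\mathcal T_{p_j}(G_i^*)+2^{2-k}\,\mathbb EG_i^*. \tag{14}$$

The step function $1+\sum_{l=0}^{k-3}2^l\mathbf 1[\sigma_i>2^l]$ lies between $\sigma_i$ and $1+2\sigma_i$. Together with (1), this gives
$$\mathcal R_{\sigma_i}(X)\le\mathbb EX+\sum_{l=0}^{k-3}2^l\,\mathcal T_{p_{(i,l)}}(X)\le3\mathcal R_{\sigma_i}(X)$$
for all bounded $X\ge0$. Summing (14) with weights $2^l$ yields
$$\mathcal R_{\sigma_i}(G_i^\pi)\le(3\bar x+1)\,\mathcal R_{\sigma_i}(G_i^*).$$

Finally, $kr2^r/(q\theta)\le\theta$, so $k\Delta=O(kr+\theta)$. Since $2^r<6Nk$ and $q\ge b/(6r^2)$, we have $\theta=O(1+kr\sqrt{rN/b})$. Hence $\bar x=O\big(k^2r(1+\sqrt{rN/b})\big)$. $\square$

### A.4 Proof of Theorem 5.3

Let $w:=1024K$ and $T:=Kw$. The problem has horizon $T$. The position $s_t\in\mathbb Z_T^N$ starts from the uniform distribution. Actions lie in $\{\pm1\}^N$, and $s_{t+1}=s_t+a_t$. The $i$-th cost is $\mathbf 1[s_{t,i}\in\{1,\dots,w\}]$.

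The teacher draws $a_0$ uniformly and repeats it. Then $(s_t,a_t)$ is uniform for every $t$, and $G_i^*=w$ surely.

Let $\pi$ be as in the theorem, put $B:=b+\log_2\Gamma$, and let $\bar a_{t,i}:=\mathbb E[a_{t,i}\mid s_t,m_t]$. Write $\mathsf H$ for entropy in nats. The bound on the marginals gives $\mathsf H(s_t,a_t)\ge N\ln(2T)-\ln\Gamma$. Since $\mathsf H(s_t,m_t)\le N\ln T+b\ln2$, we obtain
$$\mathsf H(a_t\mid s_t,m_t)\ge(N-B)\ln2.$$
A sign with mean $y$ has entropy at most $\ln2-y^2/2$, by Pinsker's inequality [4]. Subadditivity of entropy therefore gives $\sum_i\mathbb E\bar a_{t,i}^2\le2B$. Choose $i$ with $\sum_t\mathbb E\bar a_{t,i}^2\le2BT/N$.

Let $F$ be the event $w/4<s_{0,i}\le3w/4$, which has probability $1/(2K)$. The variables $a_{t,i}-\bar a_{t,i}$ are martingale differences with conditional variance at most one, also given $F$. By the Cauchy–Schwarz and Doob inequalities,
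$$\mathbb E\Big[\max_{t\le T}\Big|\sum_{t'<t}a_{t',i}\Big|\ \Big|\ F\Big]\le2T\sqrt{\frac{BK}N}+2\sqrt T\le\frac w{16}+\frac w{16}.$$
Given $F$, the coordinate thus moves by at most $w/4$ with probability at least $1/2$. In that case it pays at every step. Hence $\mathbb P(G_i^\pi=Kw)\ge1/(4K)\ge1/L$, and $\mathrm{CVaR}(G_i^\pi)=Kw$. $\square$

### A.5 Proof of Theorem 6.1

We first show that the risk factor is at most $L$ if $\lambda L\le1$, and at most $(2+\ln(\lambda L))/\lambda$ otherwise. The first case follows from (1), because the unweighted policy preserves the marginals. Assume from now on that $\lambda L>1$.

**A weighted identity.** Write $e_t:=(G_{i,t})_i$ for the teacher's totals. We realize (6) as follows. At $(t,s)$, draw a pair $(\tilde e_t,a_t)=(e,a)$ with probability proportional to $\mathbb E^*[w_t\mathbf 1(s_t=s,e_t=e,a_t=a)]$, and play $a$. With $c_{t,i}:=\gamma^tC_i(s_t,a_t,s_{t+1})$, define
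$$W_0:=1,\qquad W_{t+1}:=W_t\exp\Big(\lambda\sum_i\big[\psi_i(\tilde e_{t,i}+c_{t,i})-\psi_i(\tilde e_{t,i})\big]\Big).$$
Then, for every function $f$,
$$\mathbb E^\pi[W_tf(s_t,\tilde e_t,a_t,s_{t+1})]=\mathbb E^*[w_tf(s_t,e_t,a_t,s_{t+1})]. \tag{15}$$
This follows by induction. If (15) holds for functions of $s_t$, the sampling rule gives it for all $f$. The ratios $W_{t+1}/W_t$ and $w_{t+1}/w_t$ are the same function of the tuple, so it then holds at time $t+1$ for functions of $s_{t+1}$.

Since $W_t\ge1$ and $w_t\le1+\varepsilon$, the bound on the marginals follows. The reward bound follows in both cases from
$$J_{\max}-J(\pi)=\sum_{t,s,a}\gamma^t\m_t(s,a)\,\big(V(s)-Q(s,a)\big),\qquad m_t=\mu_t^\pi,$$
where $V\ge Q$ are the unconstrained optimal value functions.

**The risk.** Fix $i$, omit it, and put $D:=\mathcal R_\sigma(G^*)$. If $D=0$, the bound on the marginals gives $G^\pi=0$. Suppose that $D>0$.

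On a trajectory of $\pi$, assign to each $y\in[G_t,G_{t+1})$ the number
$$p(y):=\mathbb P(G^*>\tilde e_t+y-G_t),$$
where $\tilde e_t$ and $G_t$ are treated as constants. It is positive, because (15) shows that the tuple at time $t$ is also possible for the teacher. Define
$$z(y):=\frac{h(p(y))}{p(y)}\ge1,\qquad I(y):=\frac\lambda D\int_0^yh(p(y'))\,dy'.$$
By (1), $\psi(x)=D^{-1}\int_0^xh(\mathbb P(G^*>x'))\,dx'$. Thus $e^{I(y)}\le W_{t+1}$ on $[G_t,G_{t+1})$. Applying (15) at each time and summing,
$$\mathbb E^\pi\int_0^Ge^{I(y)}z(y)\,dy\le(1+\varepsilon)\,\mathbb E\int_0^{G^*}\frac{h(\mathbb P(G^*>x))}{\mathbb P(G^*>x)}\,dx\le2D. \tag{16}$$

On an enlarged probability space, write $G=F_G^{-1}(U)$ with $U$ uniform, and put $Z:=\sigma(U)$. Then $\mathcal R_\sigma(G)=\mathbb E\int_0^GZ\,dy$. Let $\zeta(y):=\lambda Ze^{-I(y)}$. By (16), the points with $\zeta(y)\le z(y)$ contribute at most $2D/\lambda$.

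For the other points, define $\bar h(\zeta):=\mathbb E[Z\mathbf 1(Z\ge\zeta)]=h(\mathbb P(Z\ge\zeta))$. We have $\bar h(\zeta)\ge\zeta\,\mathbb P(Z\ge\zeta)$, and $h(p)/p$ is nonincreasing. Hence $\zeta(y)>z(y)$ implies $\mathbb P(Z\ge\zeta(y))<p(y)$, and so $\bar h(\zeta(y))\le h(p(y))$. Since $-d\zeta/\zeta=(\lambda/D)h(p(y))\,dy$, the set of such points has length at most
$$\frac D\lambda\int_1^{\lambda L}\frac{\mathbf 1[\zeta\le\lambda Z]}{\zeta\,\bar h(\zeta)}\,d\zeta,$$
with the convention $0/0=0$. As $\lambda<1$, we have $\mathbb E[Z\mathbf 1(\zeta\le\lambda Z)]\le\bar h(\zeta)$. These points therefore contribute at most $(D/\lambda)\ln(\lambda L)$, which gives the stated factor.

In both cases the factor is at most $3\lambda^{-1}\ln(1+\lambda L)$. Since $(\ln2)\varepsilon/N\le\lambda\le\varepsilon/N$, this is at most $5\Phi$. $\square$

### A.6 Proof of Theorem 6.2

We describe an undiscounted problem with termination and truncate it at the end. Let $\Lambda:=N/(2\ln(1+\varepsilon))$. The parameters $\delta\in(0,1/2]$ and $\ell\in\mathbb N$ are chosen below.

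There are $N$ corridors, and costs in corridor $i$ are charged to $C_i$ only. Each corridor has levels $x=1,\dots,\ell$, and each level has a waiting state and a decision state.

- The waiting state at level $x$ is free. It moves to the decision state of that level with probability $\kappa_x:=2^{x-\ell-1}$, and otherwise stays.
- A decision costs $\delta/\ell$. The actions *down* and *up* lead to the waiting states of levels $x+1$ and $x-1$.
- Going down from level $\ell$ leads to the *bottom*. It gives reward $1$, costs $1$, and returns to the waiting state of level $\ell$.
- Going up from level $1$ *exits* the corridor and leads to the first waiting state of the next one. Exiting the last corridor ends the episode.

The episode starts in the first waiting state of corridor $1$. After a step of cost $c$, it survives with probability $e^{-c/\Lambda}$. Equivalently, it is killed once its total cost reaches an independent exponential variable of mean $\Lambda$. Under any policy, the expected number of decisions is thus at most $\ell(\Lambda+1)/\delta$. For fixed $\ell$, the expected length of the episode is also bounded uniformly over policies.

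**Lemma A.1.** *Let $E_i$ be the event that the episode reaches the bottom of corridor $i$ and later exits that corridor. Then $\mathbb P^\pi(E_i)\to0$ as $\ell\to\infty$, uniformly over mixtures of Markov policies.*

*Proof.* It suffices to treat one Markov policy, under which the states form a Markov chain. Count the bottom as part of level $\ell$. Let $T_x$ be the total time spent at levels at least $x$ of corridor $i$.

Fix $x$ and consider a path in $E_i$, up to its exit. Each maximal time interval $[t,t']$ at levels at least $x$ has the same form. The path is in the waiting state of level $x$ at times $t$ and $t'-1$, and in the decision state of that level at time $t'$. *Collapse* the path by making it wait throughout $[t,t'-1]$, for every such interval.

Fix a collapsed path, and let $\Pi$ be the product of its transition probabilities outside these waiting periods. All paths that collapse to it share these factors and the value of $T_x$. Their total probability is at most $\Pi$. The collapsed path itself has probability at least $\Pi(1-\kappa_x)^{T_x}$.

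A collapsed path has deepest level exactly $x$, so different values of $x$ give disjoint events. Using $1-\kappa_x\ge4^{-\kappa_x}$, we obtain
$$\sum_{x=1}^\ell\mathbb E\big[4^{-\kappa_xT_x}\mathbf 1_{E_i}\big]\le1.$$
Put $Y:=\ell^{-1}\sum_x\kappa_xT_x$. By convexity, $\mathbb E[4^{-Y}\mathbf 1_{E_i}]\le1/\ell$.

A step at level $x$ adds at most $2\kappa_x\le1$ to $\ell Y$. A waiting step there produces a decision with probability $\kappa_x$, and every visit to the bottom follows a decision. Hence $\mathbb E[\ell Y]$ is at most four times the expected number of decisions, so $\mathbb EY\le4(\Lambda+1)/\delta$. For every $y>0$,
$$\mathbb P(E_i)\le\frac{4(\Lambda+1)}{\delta y}+\frac{4^y}\ell.$$
Taking $y=\frac12\log_4\ell$ proves the lemma. $\square$

**The reward forces a descent.** Set $d_i:=2$ and $\eta:=1-e^{-1/\Lambda}$. Each visit to a bottom ends the episode with probability $\eta$. Every policy therefore satisfies
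$$J(\pi)\le\eta^{-1}\,\mathbb P^\pi(\text{some bottom is reached}). \tag{17}$$

Let the teacher go straight down and straight up in each corridor. Then $G_i^*\le1+2\delta\le2$, so it is feasible. Its reward is at least
$$e^{-2N\delta/\Lambda}\sum_{i=0}^{N-1}e^{-i/\Lambda}=(1+\varepsilon)^{-4\delta}\,\frac{1-(1+\varepsilon)^{-2}}\eta.$$
Note that $(1+\varepsilon)(1-(1+\varepsilon)^{-2})-\varepsilon=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. We can thus fix $\delta$, independently of $\ell$, so that
$$(1+\varepsilon)J(\pi^*)-\varepsilon/\eta\ge\varepsilon/(3\eta).$$

Now truncate the problem at a horizon $T$. The teacher remains feasible, and $J_{\max}\le1/\eta$. For $T$ large enough, every $\pi$ as in the theorem has
$$J(\pi)\ge(1+\varepsilon)J^*-\varepsilon J_{\max}\ge\varepsilon/(4\eta).$$
By (17), it reaches the bottom of some corridor $i$ with probability at least $\varepsilon/(4N)$.

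**A descent creates a long tail.** Extend $\pi$ beyond time $T$ by any Markov rule. At the first visit to bottom $i$, the cost remaining until the episode is killed is exponential with mean $\Lambda$. Unless the episode exits the corridor or outlasts $T$, all of this cost is charged to $G_i$ in the truncated problem. Hence
$$\mathbb P(G_i^\pi>y)\ge\frac\varepsilon{4N}e^{-y/\Lambda}-\chi\qquad\forall y\ge0,$$
where $\chi$ is $\mathbb P(E_i)$ plus the probability of outlasting $T$. By Lemma A.1, choosing first $\ell$ and then $T$ large makes $\chi$ arbitrarily small, uniformly in $\pi$.

Put $v:=\varepsilon L/(4N)$. By (1),
$$\mathrm{CVaR}(G_i^\pi)\ge\int_0^\infty\min\big\{1,(ve^{-y/\Lambda}-L\chi)_+\big\}\,dy.$$
As $\chi\to0$, the integral tends to $\Lambda v$ if $v\le1$ and to $\Lambda(1+\ln v)$ otherwise. Both limits strictly exceed $\Lambda\ln(1+v)$. Since $\Lambda\ge N/(2\varepsilon)$ and $\ln(1+v)\ge\frac14\ln(1+4v)$, a sufficiently small $\chi$ gives
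$$\mathrm{CVaR}(G_i^\pi)\ge\Phi/8=(\Phi/16)\,d_i.\qquad\square$$
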